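# Pendant Pairs and Their Maximum Flows in Near-Linear Work and Polylogarithmic Depth, for Polynomially Bounded Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Two vertices $s,t$ of an undirected graph form a pendant pair if some $(s,t)$-flow saturates every edge at $t$. Nagamochi, Ishii and Ibaraki obtain such a pair and its flow sequentially in $O(m\log n)$ time, where $n$ and $m$ count the vertices and edges. For polynomially bounded integer weights, we give a randomized parallel algorithm for this problem with $\tilde O(m)$ work and polylogarithmic depth.

It rests on an exact flow algorithm for a *specified* pair. For the same weights, if the maximum flow value is $\rho$ times the edge-connectivity, then a maximum flow can be computed with $\tilde O(m\rho^9)$ work and $\tilde O(\rho^2)$ depth, with high probability. In particular, $k$ edge-disjoint paths between any two vertices of a $k$-edge-connected graph can be found with near-linear work and polylogarithmic depth, however large $k$ is. For weights given in binary, we show that a pendant pair, without its flow, can be found in deterministic NC.

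**Key words:** maximum flow, minimum cut, pendant pair, maximum adjacency ordering, parallel algorithm.

# 1 Introduction

Throughout, $G=(V,E,c_G)$ is a connected undirected graph with $n\ge2$ vertices, $m$ edges and positive integer weights. Parallel edges are allowed. The weights are *polynomially bounded* if their sum is $n^{O(1)}$. We write $c_G(X,Y)$ for the total weight between disjoint sets $X$ and $Y$, and $c_G(X)=c_G(X,V-X)$. The subgraph induced by $X$ is $G[X]$, and $G/X$ is obtained by contracting $X$. Cuts satisfy

$$c_G(X)+c_G(Y)\ge c_G(X\cap Y)+c_G(X\cup Y), \tag{1}$$

$$c_G(X)+c_G(Y)\ge c_G(X-Y)+c_G(Y-X). \tag{2}$$

Let $\lambda_G(u,v)$ be the least size of a cut separating $u$ and $v$, with $\lambda_G(u,u)=\infty$. Its minimum over all pairs is the edge-connectivity $\lambda(G)$. Among the minimum cuts that contain $u$ and not $v$, one is contained in all the others. We call it $M_G(u,v)$. The sets $M_G(u,v)$ and $M_G(v,u)$ are disjoint.

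For flows, an edge is regarded as two opposite arcs, each with its weight as capacity. The net outflow of $f$ at $v$ is $\partial f(v)$. An $(s,t)$-flow of value $\varphi$ has $\partial f=\varphi\chi$, where $\chi$ is $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. A vector $b$ with $b(V)=0$ is *routable* if $b=\partial f$ for some $f$ within the capacities. In $G$, this holds exactly when $|b(X)|\le c_G(X)$ for all $X$.

A pair $(s,t)$ is *pendant* if $\lambda_G(s,t)=c_G(t)$. Such pairs go back to Mader [14] and underlie the minimum cut algorithm of Nagamochi and Ibaraki [15]. That algorithm uses a *maximum adjacency (MA) ordering*, which always appends a vertex most heavily joined to those already listed.

**Lemma 1** [15, 16] *The last two vertices of an MA ordering form a pendant pair. This pair and a maximum flow between its vertices can be found in $O(m\log n)$ time.* □

The flow construction is due to Nagamochi, Ishii and Ibaraki [16]; see also [2]. It is sequential, and it does not let us choose the pair. For polynomially bounded weights, Wice [18] has since removed the second limitation with a sequential near-linear time maximum flow algorithm.

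Much less is known in parallel. A global minimum cut can be found in NC [11], and also with near-linear work and polylogarithmic depth [6], but these algorithms produce no flow. Maximum flow is P-complete for binary weights [7]. For polynomially bounded weights it is in RNC, with large polynomial work [12], and it can be computed with $\tilde O(m+n^{1.5})$ work and $\tilde O(\sqrt n)$ depth [4]. Khuller and Schieber [13] find $k$ disjoint paths with depth polynomial in $k$. The $(1-\varepsilon)$-approximation of [1] has work $\tilde O(m\varepsilon^{-3})$ and depth $\tilde O(\varepsilon^{-3})$, so making it exact costs a power of the flow value. To our knowledge, no earlier exact algorithm combines near-linear work with polylogarithmic depth, even for $k$ paths in a $k$-edge-connected graph with $k$ unrestricted.

We prove three results.

- For polynomially bounded weights, the dependence on the flow value can be replaced by a dependence on the ratio $\rho=\lambda_G(s,t)/\lambda(G)$. A randomized algorithm finds an exact flow with $\tilde O(m\rho^9)$ work and $\tilde O(\rho^2)$ depth. It also allows arbitrary directed arcs in addition to $G$ (Theorem 1).
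- For the same weights, and with no assumption on $\rho$, a randomized algorithm finds a pendant pair and its maximum flow with $\tilde O(m)$ work and polylogarithmic depth (Theorem 2).
- For binary weights, a pendant pair can be found in NC (Theorem 3), although computing an MA ordering from a given vertex is P-hard (Remark 1).

Our model is the CRCW PRAM. The notation $\tilde O$ hides powers of $\log n$, and "w.h.p." means with probability $1-n^{-C}$ for any prescribed constant $C$. In subproblems, $n$ still refers to the original input. We use sorting, prefix sums, list ranking and spanning trees freely, together with the following known results.

**Lemma 2** *In (i)–(iii), let the weights be polynomially bounded.*

(i) [10] *If $\lambda(G)\ge\theta$, then for each integer $j\ge1$ there are $O(n^{2j})$ cuts of size at most $j\theta$. Keep each edge $e$ independently with probability $\min\{1,Cc_G(e)\log n/\theta\}$, where $C$ is a large constant. W.h.p. this $\theta$-sample is connected and has at most $\alpha c_G(X)/\theta$ edges in every cut $X$, where $\alpha=O(\log n)$.*

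(ii) [6] *A global minimum cut can be found w.h.p. with $\tilde O(m)$ work and $\tilde O(1)$ depth.*

(iii) [1, 17] *If $|b(X)|\le\sigma c_G(X)$ for all $X\subseteq V$, then a flow $h$ with $\partial h=b$ and $h\le2\sigma c_G$ can be found w.h.p. with $\tilde O(m)$ work and $\tilde O(1)$ depth.*

(iv) [11] *For binary weights, all cuts of size at most $2\lambda(G)$ can be listed in NC.* □

Part (iii) is Sherman's algorithm run with the parallel congestion approximator of [1].

# 2 Routing a Flow up to a Small Error

In this section the network is an arbitrary digraph $D$, and $P$ is an arbitrary ordering of its vertices. Two consecutive vertices of $P$ form a *link*. Let $p(X)$ be the number of links with exactly one end in $X$. The digraph $D+aP$ is obtained by adding $a$ unit arcs in each direction along every link. A *trail* is a directed walk that repeats no arc.

We shall route a flow exactly, apart from a small amount that travels along the links. We begin with a search procedure. It stores reachable sets by their first elements on a few chains, as in [9].

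**Claim 1** *Suppose that a digraph with $N$ arcs is given with at most $k$ arc-disjoint nonempty trails that together visit every vertex. Then the set reachable from $s$, and an $(s,t)$-trail if there is one, can be found with $\tilde O(Nk^2)$ work and $\tilde O(1)$ depth.*

**Proof:** Make a node for each occurrence of a vertex on a trail. The trails become node-disjoint paths, whose arcs get length $0$. Choose a principal occurrence of each vertex, and join it in both directions to the other occurrences. Put the remaining arcs of the digraph between principal occurrences. These two kinds of arcs get length $1$.

Let $B_h(x)$ be the set of nodes at distance at most $h$ from $x$. It meets each path in a suffix, so it is represented by at most $k$ first nodes. All sets $B_1(x)$ are obtained by suffix minima. Moreover, $B_{h+h'}(x)$ is the union of $B_{h'}(y)$ over the first nodes $y$ of $B_h(x)$, and this union costs $O(k^2)$ work.

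By doubling we obtain $B_{2^i}(x)$ for all $x$ and all $i=O(\log N)$. The binary expansion of $h$ then gives $B_h(s)$, for all $h=O(N)$ in parallel. Binary search gives the distance from $s$ to every node.

Let every reachable node other than $s$ select an entering arc that is tight for these distances. The arcs of length $0$ contain no cycle, so the selected arcs form a tree. Its path to $t$ gives the required trail. □

**Claim 2** *Let $D$ have $N$ unit arcs and $n'$ vertices, and let $a\ge1$. With $\tilde O((N+an')k^3)$ work and $\tilde O(k)$ depth, we can find in $D+aP$ either $k$ arc-disjoint $(s,t)$-trails or an $(s,t)$-cut with fewer than $k$ leaving arcs.*

**Proof:** The first trail follows the links. Suppose that we have $i$ trails, where $1\le i<k$. Reverse their arcs to obtain the residual digraph.

Call a link idle if no trail uses any of its arcs. The idle links divide $P$ into maximal blocks. Every block contains a vertex of some trail, since it is either all of $P$ or incident with a link that is not idle. For each block, take the closed trail that traverses its links once in each direction, and splice it into a reversed trail that meets the block. We obtain $i$ arc-disjoint residual trails that visit every vertex, so Claim 1 applies.

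If $t$ is unreachable, the reachable set has exactly $i$ leaving arcs in $D+aP$. Otherwise, augment along the trail found. Pair the entering and leaving flow arcs at each vertex, and discard closed trails. This leaves $i+1$ trails. □

For general capacities, we may sample the arcs and apply Claim 2, but the resulting flow overloads the light arcs that were sampled. Averaging over a random partition of the arcs removes the overload, an idea used by Karger [10]. However, we need about $m$ samples, and each contains all the heavy arcs. The next proof lets the samples share their heavy parts, so that their flows are never written out.

**Lemma 3** *Let $D$ have $O(m)$ arcs with capacities $u$, and suppose that it admits an $(s,t)$-flow of value $\Delta$. Let $n^{-O(1)}\le\eta\le1$. With $\tilde O(m\eta^{-9})$ work and $\tilde O(\eta^{-2})$ depth, we can find w.h.p. a vector $g$ with $0\le g\le u$ and*

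$$|(\partial g-\Delta\chi)(X)|\le\eta\Delta\,p(X)\qquad\text{for all }X\subseteq V. \tag{3}$$

**Proof:** Let $J$ be the least integer such that $D$ has at most $2^J$ arcs. For a large constant $C$, put

$$a=\lceil C(J+1)\log n/\eta\rceil,\qquad k=\lceil (J+1)a/\eta\rceil .$$

Then $(J+1)a\le\eta k$ and $a^2/k\ge(C/2)\log n$.

Scale the capacities so that $\Delta=k$, truncate them at $k$, and round them down to multiples of $2^{-J}$. Every $(s,t)$-cut still has capacity at least $k-1$. Split each arc into parallel *pieces*: at most $k$ of capacity $1$, and at most one of capacity $2^{-j}$ for each $j=1,\dots,J$.

*The samples.* Take a complete binary tree of height $J$, with its root at level $0$. Place each piece of capacity $2^{-j}$ independently at a uniformly random node of level $j$. For a leaf $\ell$, let $D_\ell^j$ consist of the pieces placed at levels $j,\dots,J$ on the path from the root to $\ell$, each regarded as a unit arc.

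Let $Z_\ell^j(X)$ count the arcs of $D_\ell^j$ leaving $X$. It is a sum of independent indicators, and its mean $\mu_j(X)$ does not depend on $\ell$. The Chernoff bounds give

$$\Pr\bigl[\,|\min\{k,Z_\ell^j(X)\}-\min\{k,\mu_j(X)\}|>y\,\bigr]\le2e^{-y^2/(3k)}.$$

Every $(s,t)$-cut has $p(X)\ge1$, and at most $n^i$ of them have $p(X)=i$. Take $y=ai/2$ and apply a union bound. W.h.p.,

$$|\min\{k,Z_\ell^j(X)\}-\min\{k,\mu_j(X)\}|\le \tfrac a2\,p(X) \tag{4}$$

holds for all $\ell$, all $j$ and all $(s,t)$-cuts $X$. Assume (4) from now on.

*The trails.* Working down the tree, we give every node $\nu$ a system $T_\nu$ of $k$ arc-disjoint $(s,t)$-trails. If $\nu$ has level $j$ and leftmost leaf $\ell$, then $T_\nu$ consists of pieces of $D_\ell^j$ and auxiliary arcs.

At the root, $\mu_0(X)\ge k-1$ and $a\ge2$. By (4), every $(s,t)$-cut of $D_\ell^0+aP$ has at least $k$ leaving arcs. Claim 2 supplies the trails.

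Now let $\nu$ have level $j<J$. In $T_\nu$, replace each maximal subtrail that contains no piece of $D_\ell^{j+1}$ by one unit arc, called a *shortcut*. The set $Q_\nu$ of these shortcuts has at most $|D_\ell^{j+1}|+k$ elements. The left child of $\nu$ receives the shortened trails.

Let $\ell'$ be the leftmost leaf of the right child. Let $W$ consist of $s$, $t$ and the ends of the arcs in $Q_\nu$ and $D_{\ell'}^{j+1}$, and let $P_W$ be the ordering induced on $W$. We apply Claim 2 to

$$Q_\nu+D_{\ell'}^{j+1}+aP_W. \tag{5}$$

To see that it succeeds, take an $(s,t)$-cut of $W$. Extend it to a set $X\subseteq V$ without increasing the number of crossing links. If $q$ shortcuts leave $X$, the shortened trails show that $q+\min\{k,Z_\ell^{j+1}(X)\}\ge k$. Applying (4) to both $\ell$ and $\ell'$ gives

$$q+Z_{\ell'}^{j+1}(X)+a\,p(X)\ge k.$$

Hence (5) contains $k$ trails, and the right child receives them.

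*The average.* Consider a leaf $\ell$. Expand the shortcuts of $T_\ell$ recursively, and expand each link of an induced ordering into links of $P$. The shortcuts in $Q_\nu$ stand for arc-disjoint subtrails. These contain only pieces placed at $\nu$, link arcs introduced when $T_\nu$ was computed, and shortcuts of the parent of $\nu$.

The expanded flow therefore has value $k$ and uses only pieces on the path from the root to $\ell$, each at most once. It sends at most $(J+1)a$ units in either direction along any link of $P$. Thus its restriction $g_\ell$ to the pieces satisfies (3).

Let $g$ be the average of $g_\ell$ over all leaves. It also satisfies (3). A piece at level $j$ is used by at most a $2^{-j}$ fraction of the leaves, so $g\le u$. To compute $g$, count for each shortcut the leaves that use it. The counts for $Q_\nu$ are sums of counts at the two children, so one pass up the tree suffices.

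*The cost.* For the nodes of a fixed level $j$, the sets $D_\ell^{j+1}$ and $D_{\ell'}^{j+1}$ lie in disjoint subtrees. Together they contain $O(mJ)$ pieces. The level has $O(m)$ nodes, so its networks (5) have $\tilde O(mka)$ arcs in total. The same bound holds at the root. By Claim 2, the work is $\tilde O(mk^4a)=\tilde O(m\eta^{-9})$ and the depth is $\tilde O(k)=\tilde O(\eta^{-2})$. □

# 3 Algorithm for a Specified Pair

A *mixed network* consists of $G$ and any set of additional directed arcs on $V$. In this section all capacities are polynomially bounded integers, $m$ counts both edges and arcs, and $F$ is the maximum $(s,t)$-flow value.

We choose $P$ so that $G$ can absorb the error in (3) with a very small overload. Scaling away the overload then loses only part of what was gained.

**Procedure EXACT-FLOW**

**Input:** a mixed network, vertices $s$ and $t$, the value $\theta=\lambda(G)$, and a bound $\rho\ge F/\theta$.

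**Output:** an integral maximum $(s,t)$-flow.

```
1  P := a preorder of a spanning tree of a θ-sample of G;
2  f := 0;  η := 1/(16αρ);
3  repeat Θ(log n) times
4    for each power of two Δ with 1 ≤ Δ ≤ ρθ, in parallel, do
5      find g in the residual network of f by Lemma 3;
6      find h in G with ∂h = Δχ − ∂g by Lemma 2(iii);
7      f_Δ := (f + g + h) / (1 + Δ/(4ρθ));
8    f := a feasible flow of greatest value among f and the f_Δ;
9  round f to an integral flow of no smaller value.
```

A trial in lines 5–7 is discarded if it fails or exceeds its time bound.

**Lemma 4** *W.h.p., EXACT-FLOW finds a maximum flow with $\tilde O(m\rho^9)$ work and $\tilde O(\rho^2)$ depth. A minimum $(s,t)$-cut can then be found within the same bounds.*

**Proof:** A tour around the spanning tree uses each of its edges twice. Hence Lemma 2(i) gives

$$p(X)\le2\alpha\,c_G(X)/\theta\qquad\text{for all }X. \tag{6}$$

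Let $f$ have value $\varphi\le F-1$, and consider the trial with $(F-\varphi)/2<\Delta\le F-\varphi$. By (3) and (6),

$$|(\Delta\chi-\partial g)(X)|\le\frac{\Delta}{8\rho\theta}\,c_G(X).$$

Thus $h\le\sigma c_G$, where $\sigma=\Delta/(4\rho\theta)$. The flow $f_\Delta$ is therefore feasible, and its value is

$$\frac{\varphi+\Delta}{1+\sigma}\ge\varphi+\Delta-\sigma F\ge\varphi+\tfrac34\Delta .$$

To keep the numbers short, fix a sufficiently small power of two $\xi=n^{-O(1)}$. Before line 8, multiply each feasible $f_\Delta$ by $1-4m\xi$ and round it down to multiples of $\xi$. Send the resulting imbalances to $t$ along a spanning tree of $G$. They total at most $4m\xi$ and all weights are at least $1$, so the flow remains feasible. It loses at most $1/4$ in value.

Each repetition thus multiplies $F-\varphi$ by at most $3/4$, until $\varphi>F-1$.

Line 9 is the rounding of Cohen [5]. Add a return arc $(t,s)$ carrying $\varphi$. The arcs that carry odd multiples of $\xi$ form an undirected graph with even degrees. Split it into closed trails and push $\xi$ around each, in a direction that does not decrease the return arc. Then double $\xi$. After $O(\log n)$ such steps the flow is integral and feasible, and has value $F$.

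To find a cut, put $k=\lfloor2\alpha\rho\rfloor+1$. Let $D$ contain $k$ unit copies of each arc of positive residual capacity. No arc of $D$ leaves a minimum cut $X$, and $p(X)<k$ by (6), since $c_G(X)\le F$. Claim 2, applied to $D+P$, therefore returns a cut with fewer than $k$ leaving arcs. No residual arc leaves this cut, so it is minimum. The cost is dominated by line 5. □

We compute $\theta$ by Lemma 2(ii) and try $\rho=1,2,4,\dots$ until the flow and the cut have equal values.

To obtain the smallest minimum cut, multiply all capacities by $n$ and add a unit arc to $t$ from every other vertex. This breaks ties between minimum cuts by their cardinality, and it increases $F/\theta$ by at most $1$. We have proved the following.

**Theorem 1** *Consider a mixed network with polynomially bounded integer capacities, whose undirected part $G$ is connected and spanning. Let $F$ be its maximum $(s,t)$-flow value, and let $\rho=F/\lambda(G)$. An integral maximum flow and the smallest minimum cut containing $s$ can be found w.h.p. with $\tilde O(m\rho^9)$ work and $\tilde O(\rho^2)$ depth.* □

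We also need a version that allows a few weak cuts.

**Lemma 5** *Let $H$ be an undirected graph, possibly disconnected, and let $b$ be routable in $H$. Let $\gamma\ge0$ be a vector with $c_H(Z)+\gamma(Z)\ge\theta>0$ for every nonempty $Z\subseteq V(H)$. If all data are polynomially bounded integers, then an integral flow routing $b$ can be found within the bounds of Theorem 1, with $\rho=(\|\gamma\|_1+\|b\|_1)/\theta$.*

**Proof:** Join each vertex $v$ to a new source by weight $\gamma(v)+\max\{b(v),0\}$, and to a new sink by weight $\gamma(v)+\max\{-b(v),0\}$. Cuts separating the two new vertices have size at least $\|\gamma\|_1\ge\theta$. All other cuts have size at least $\theta$ by assumption. Since $b$ is routable, every maximum flow saturates all the new edges. Its restriction to $H$ routes $b$. □

**Corollary 1** *The following can be found w.h.p. for any two vertices $s,t$ of an unweighted graph with $m=n^{O(1)}$ edges.*

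(a) *If the graph is $k$-edge-connected: $k$ edge-disjoint $(s,t)$-paths, with $\tilde O(m)$ work and $\tilde O(1)$ depth.*

(b) *If it is simple and connected, with minimum degree $\delta$: a maximum $(s,t)$-flow, with $\tilde O(m(n/\delta)^9)$ work and $\tilde O((n/\delta)^2)$ depth.*

**Proof:** (a) Attach a new source to $s$ by an edge of weight $k$, so that $\rho=1$. Split the integral flow into trails, and take a path in a spanning tree of each trail.

(b) A nonempty set $Z$ with $c_G(Z)<\delta$ has more than $\delta$ vertices. The minimal such sets are disjoint by (2). Hence w.h.p. they all meet a set $R$ consisting of $s$, $t$ and $O((n/\delta)\log n)$ random vertices.

Join $s$ and $t$ to the other vertices of $R$ by edges of weight $\delta$. This makes the graph $\delta$-edge-connected and adds the same amount to every $(s,t)$-cut. Since $F\le n$, Theorem 1 computes $F$ with $\rho=\tilde O(n/\delta)$. Now apply Lemma 5 to $G$ with $b=F\chi$, taking $\gamma=\delta$ on $R$ and $\gamma=0$ elsewhere. □

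# 4 Algorithm for a Pendant Pair

The flow value of a pendant pair can be far greater than $\lambda(G)$. We shall reach such a pair through contractions, so that every flow we compute has $\rho=O(1)$.

For $X\subseteq V$, let $H_X$ be $G$ with $V-X$ contracted to a vertex $r$. If $X=V$, let $r$ be a new isolated vertex. A set $Y\subsetneq X$ is a *narrowing* of $X$, with *witness* $w\in X-Y$, if it is a minimum cut of $H_X$ between some vertex of $Y$ and $w$. Call $(X,\theta)$ *admissible* if $\theta$ is a positive integer and

$$c_G(X)<3\theta/2,\qquad c_G(Z)\ge\theta\quad\text{for all }\emptyset\ne Z\subsetneq X. \tag{7}$$

For example, $(V,1)$ is admissible. The first assertion of the next lemma is the contraction principle of Gomory and Hu [8].

**Lemma 6** *Let $V=X_0\supset X_1\supset\dots\supset X_q=\{t\}$, where $X_{i+1}$ is a narrowing of $X_i$ with witness $w_i$. Put $s=w_{q-1}$. Then $(s,t)$ is pendant in $G$.*

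*Suppose also that the weights are polynomially bounded, and that we are given admissible pairs $(X_i,\theta_i)$ with $c_G(X_{i+1})<3\theta_i/2$ for $i<q$. Then an integral maximum $(s,t)$-flow can be found w.h.p. with $\tilde O(qm)$ work and $\tilde O(q)$ depth.*

**Proof:** Saturate every edge at $t$ towards $t$. For $i=q-1,\dots,0$, we extend the flow from the edges meeting $X_{i+1}$ to the edges meeting $X_i$, so that it is conserved on $X_i-\{s,t\}$.

Let $H'$ be $H_{X_i}$ with the vertices of $X_{i+1}$ deleted. Let $b(v)$ be the net flow that $v$ already receives from $X_{i+1}$. When $i=q-1$, add $c_G(t)$ to $b(s)$. The entries of $b$ sum to zero, and the required extension is a flow routing $b$ in $H'$.

Take $Z\subseteq V(H')-w_i$. The cut $X_{i+1}\cup Z$ of $H_{X_i}$ is no smaller than $X_{i+1}$. Therefore

$$|b(Z)|\le c_{H_{X_i}}(Z,X_{i+1})\le c_{H'}(Z).$$

Sets containing $w_i$ are handled by taking complements. Thus $b$ is routable, which proves the first assertion.

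For the second, put $\gamma(v)=c_{H_{X_i}}(v,X_{i+1})$ and add $\theta_i$ to $\gamma(r)$. If $Z$ is nonempty and avoids $r$, then $c_{H'}(Z)+\gamma(Z)=c_G(Z)\ge\theta_i$. If $Z$ contains $r$, then $\gamma(Z)\ge\theta_i$. Since $\|\gamma\|_1+\|b\|_1\le6\theta_i$, Lemma 5 applies with $\rho\le6$. □

For the rest of this section the weights are polynomially bounded. Fix an admissible pair $(X,\theta)$ with $|X|\ge2$, and write $H=H_X$ and $\theta'=\lceil3\theta/2\rceil$. We use two operations. W.h.p., each takes $\tilde O(m)$ work and $\tilde O(1)$ depth.

**Test$(u,v)$** decides whether $\lambda_H(u,v)<\theta'$ for $u,v\in X$, and if so returns $M_H(u,v)$. Add edges $ur$ and $rv$ of weight $\theta$, which raises every $(u,v)$-cut by $\theta$. Attach a new source to $u$ by weight $\theta+\theta'$. The resulting graph is $\theta$-edge-connected, so Theorem 1 applies with $\rho\le3$.

**Weakest$(Y)$** minimizes $c_G(Z)$ over $\emptyset\ne Z\subsetneq Y$. For $Y=V$ this is Lemma 2(ii). Otherwise we seek a smallest cut of $H_Y$ that splits $Y$. At most half of the weight at $r$ crosses such a cut, or else moving $r$ would improve it. Contract an edge at $r$, chosen with probability proportional to its weight, and apply Lemma 2(ii). Take the best of $O(\log n)$ trials.

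Next consider any $Y\subseteq X$ with $c_G(Y)<3\theta/2$. For $\emptyset\ne Z\subsetneq Y$, (7) gives

$$2c_G(Z,Y-Z)=c_G(Z)+c_G(Y-Z)-c_G(Y)>\theta/2.$$

Thus $G[Y]$, and in particular $G[X]$, is $\theta/4$-edge-connected. By the cut count in Lemma 2(i), applied to $G[X]$, there are $O(n^{12})$ such sets $Y$. A union bound shows that a $\theta/4$-sample $S$ of $G[X]$ has w.h.p. the following property for all of them:

$$S[Y]\text{ is connected, and at most }6\alpha\text{ edges of }S\text{ leave }Y. \tag{8}$$

**Procedure ROUND**

**Input:** an admissible pair $(X,\theta)$ with $|X|\ge2$.

**Output:** a new admissible pair, or "retry".

```
1  choose z ∈ X uniformly;  draw a θ/4-sample S of G[X];  Y := X;
2  loop
3    Z := Weakest(Y);
4    if c_G(Z) ≥ θ' then return (Y, θ');
5    take a path in S[Y] to z from a vertex that Z separates from z;
6    by binary search with Test, find an edge vw of this path
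       with λ_H(z,v) < θ' ≤ λ_H(z,w);
7    A := M_H(z,v);  B := M_H(v,z);
8    if A or B avoids r and has at most |X|/2 vertices
       then return that set together with θ;
9    if r ∈ A then return "retry";
10   Y := A.
```

**Claim 3** *If (8) holds, the loop is executed $O(\log n)$ times. A returned pair is admissible, and its set is either $X$ or a narrowing of $X$ with cut size less than $3\theta/2$.*

**Proof:** At line 10 we have $r\in B$. Otherwise $A$ and $B$ would be disjoint subsets of $X$, and line 8 would have returned one of them. Also $|A|>|X|/2$, so $Y$ always has at least two vertices.

We show that $A\subseteq Y$ at line 10. This is clear if $Y=X$. Otherwise $Y=M_H(z,v_0)$ for an earlier vertex $v_0$, and $v\in Y$.

Suppose that $v_0\in A$. Then $A-Y$ separates $v_0$ from $z$, so $c_H(A-Y)\ge c_H(Y)$. By (2), $c_H(Y-A)\le c_H(A)$. Hence $Y-A$ is a minimum $(v,z)$-cut that avoids $r$, contrary to $r\in B$.

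So $v_0\notin A$, and $c_H(A\cup Y)\ge c_H(Y)$. By (1), $A\cap Y$ is a minimum $(z,v)$-cut. This gives $A\subseteq Y$.

Consequently, $v$ lies in no later set $Y$. The vertex $w$ lies in all of them, because they contain $z$ and have cut size less than $\theta'$. Thus each execution of line 10 turns an edge of $S[Y]$ into an edge that leaves every later $Y$. By (8), this happens at most $6\alpha$ times.

Finally, $A$ and $B$ are minimum cuts between two vertices of $X$, of size at most $\theta'-1<3\theta/2$. The second condition of (7) is inherited from $X$ in line 8, and is checked in line 4. □

The random choice of $z$ plays the same role as the random pivot in [3].

**Claim 4** *For more than half of the choices of $z$, ROUND never returns "retry".*

**Proof:** Take a Gomory–Hu tree of $H$ for the terminal set $X$ [8]. It is a tree on $X$ in which $r$ is assigned to one terminal. For any two terminals, some edge on the path between them defines a minimum cut of $H$ separating them. Root the tree at the terminal that holds $r$.

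The rooted subtrees with more than $|X|/2$ terminals form a chain. Let $W$ be the smallest, and suppose that $z\in W$. For the vertex $v$ of line 6, let $L$ be the subtree below an edge that defines a minimum $(z,v)$-cut. Then $r\notin L$.

If $z\in L$, then $A\subseteq L$, so $r\notin A$. If $v\in L$, then $L$ does not contain $W$, so $|L|\le|X|/2$. As $B\subseteq L$, line 8 returns. □

Start from $(V,1)$ and repeat ROUND until $|X|=1$. Every round other than a retry either halves $|X|$ or multiplies $\theta$ by at least $3/2$. While $|X|\ge2$, (7) bounds $\theta$ by the total weight. Hence w.h.p. there are $O(\log n)$ rounds. The distinct sets obtained satisfy the hypotheses of Lemma 6.

**Theorem 2** *In a connected undirected graph with polynomially bounded integer weights, a pendant pair and an integral maximum flow between its vertices can be found w.h.p. with $\tilde O(m)$ work and polylogarithmic depth.* □

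The flow saturates every edge at $t$, so it certifies the answer.

# 5 Weights Given in Binary

With binary weights, $\theta$ may pass through polynomially many scales. We now examine these scales in parallel, using polynomial work.

Fix $X$ with $|X|\ge2$, put $H=H_X$, and fix $z\in X$. For $v\in X-z$, write $M(v)=M_H(v,z)$. By (1), $u\in M(v)$ implies $M(u)\subseteq M(v)$. By (2), $M(u)$ and $M(v)$ are disjoint if $u\notin M(v)$ and $v\notin M(u)$.

Call $v$ *free* if $r\notin M(v)$. In that case $M(v)$ is a narrowing of $X$. Put

$$A_\theta=\{r\}\cup\{v\in X:\lambda_H(z,v)<\theta\},$$

and call $\theta$ *clean* if $A_\theta$ contains no free vertex.

**Claim 5** *Let $\theta$ be clean. Then $A_\theta=\{r\}$ or $c_H(A_\theta)<\theta$. Moreover, for every $v\in X-z$ outside $A_\theta$, the set $M(v)$ either contains $A_\theta$ or is disjoint from it.*

**Proof:** The sets $M(u)$ with $u\in A_\theta-r$ all contain $r$, so they form a chain. Each lies in $A_\theta$, since its cut size is less than $\theta$. If there are any, the largest is therefore $A_\theta$ itself. As $v\notin A_\theta$, the two observations above give the second assertion. □

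**Claim 6** *In NC we can decide whether there is a free vertex and, if so, find one together with its set $M(v)$.*

**Proof:** Let $B$ contain $r$ but not $z$, and suppose that

$$\lambda_{H/B}(z,v)\ge\tau\qquad\text{for all }v\in X-B. \tag{9}$$

For $v\in X-B-z$, every $(v,z)$-cut of $H/B$ is a cut of $H/(B\cup\{z\})$ or of $H/(B\cup\{v\})$. Both graphs are $\tau$-edge-connected by (9). Lemma 2(iv) therefore lists all such cuts of size less than $2\tau$, for all $v$ in parallel. Add to $B$ every vertex $v$ that has such a cut. Then (9) holds with $2\tau$ in place of $\tau$. Call this a doubling step.

Given a power of two $\theta\ge1$, start with $\tau=\theta/2^{\lceil\log_2(m+1)\rceil}$. Let $B$ consist of $r$ and the vertices not joined to $z$ by a path of edges of weight at least $\tau$. Then (9) holds, and $B\subseteq A_\theta$ since $m\tau<\theta$.

After $O(\log m)$ doubling steps, (9) holds with $\tau=\theta$. We still have $B\subseteq A_\theta$, because contraction does not lower connectivity. List the cuts once more. Report each $v$ with $\lambda_{H/B}(z,v)<2\theta$ whose smallest minimum cut avoids $B$, together with that cut.

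Suppose that $\theta$ is clean. The first assertion of Claim 5 and (9) force $B=A_\theta$. By its second assertion, contracting $B$ preserves $M(v)$ for all the remaining $v$. Hence the reports are exactly the free vertices with $\lambda_H(z,v)<2\theta$, with their correct sets.

Run this computation in parallel for all powers of two up to the total weight. The value $1$ is clean, and if a clean $\theta$ gives no report, then $2\theta$ is clean. So the least $\theta$ with a report is clean, and its reports are correct. If there is no report, there is no free vertex. □

Apply Claim 6 to every $z\in X$, and keep the smallest set found. It has at most $|X|/2$ vertices. Indeed, let $z$ be the root of the subtree $W$ in the proof of Claim 4. Every component of the tree minus $z$ has at most $|X|/2$ terminals, and hence so does every $M(v)$. Also, $z$ has a child, and each child is free.

Thus $O(\log n)$ narrowings lead from $V$ to a single vertex. The first assertion of Lemma 6 gives the following.

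**Theorem 3** *In a connected undirected graph with positive integer weights given in binary, a pendant pair can be found in deterministic NC.* □

**Remark 1** Computing an MA ordering from a given first vertex is P-hard, even with weights at most $6$. The reduction is the usual simulation of a monotone circuit by a threshold process.

Take a circuit of fan-in two. Give true inputs threshold $0$, false inputs and OR gates threshold $1$, and AND gates threshold $2$. Replace each wire from $x$ to $y$ by a path $x,b,b',y$ with weights $1,2,1$, where $b$ has threshold $1$ and $b'$ has threshold $2$. Activate a vertex once its weight to active vertices reaches its threshold. Neither $b$ nor $b'$ can be activated before $x$, so the activated gates are exactly the true ones.

Join a new first vertex $v_1$ to every vertex by weight $3$ minus its threshold. Join $v_1$ to one more new vertex $z$ by weight $5/2$. In every MA ordering from $v_1$, the vertices between $v_1$ and $z$ are exactly the activated ones. Doubling all weights makes them integral. □

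**Remark 2** We have not optimized the powers of $\rho$ in Theorem 1. Removing them altogether would give directed reachability with near-linear work and polylogarithmic depth. To see this, give every arc capacity $n$ and let $G$ be a spanning path of unit weights. Then $F\ge n$ exactly when $t$ is reachable from $s$ along the arcs. We also leave open whether the flow of the pair in Theorem 3 can be found in NC. □
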